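# How Many Advisors Erase a Recommendation? Worst-Case Information Leakage of Trust Chains

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation often reaches a buyer through a chain of advisors, any of whom may alter it. Wang et al. (AAMAS 2015) proved that one advisor, who has $n$ observations and is honest with probability $p$, can make its recommendation useless iff $p\le 1/(n+1)$. We study a chain of $k$ advisors who act independently. If each has honesty at most $1/3$, the chain can erase all information iff the product of the honesties is at most $1/(n+1)$. For a common honesty $p\le 1/2$, the shortest erasing chain has length $\lceil\log_{1/p}(n+1)\rceil$, except possibly for a density-zero set of $n$, where one more advisor suffices. For fixed $n$ and $p>1/2$, erasure is impossible, and we determine the minimal leakage of a chain of length $k$ up to constant factors.

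**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Intelligent agents

**Keywords:** Trust Chain; Unfair Rating; Information Leakage; Worst-Case Attack

## 1. INTRODUCTION

A buyer with no experience of a seller depends on advisors, and some advisors lie. Wang, Muller, Irissappane, Zhang and Liu [11] measure the worst-case attack by the least information that a recommendation can leak. Their conclusion is encouraging: an advisor with $n$ observations cannot avoid being informative once its honesty exceeds $1/(n+1)$.

We ask how much of this guarantee survives when the recommendation is relayed by $k$ advisors. All of them are honest with probability $p^k$. Hence an attacker who controls the final message whenever *anyone* is dishonest can erase the information iff $p^k\le1/(n+1)$.

The advisors in a chain have much less power than that attacker. Each sees only the incoming rating. None knows whether it has already been falsified, or whether it will be changed again. We show that they often do just as well, and we find the point at which they stop being able to.

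With $N=n+1$, our contributions are as follows.

1) If all honesties $p_i$ are at most $1/3$, erasure is possible iff $p_1\cdots p_k\le 1/N$. This holds for every $N$ and $k$ (Theorem 1). It becomes false if $1/3$ is replaced by $1/2$ (Proposition 2).

2) For a common honesty $1/3<p\le1/2$, the product bound gives the length of the shortest erasing chain to within one advisor. It is exact for all $N$ outside a set of density zero (Theorem 2).

3) For fixed $n$ and a common honesty $p>1/2$, the minimal leakage is $\Theta(\rho^{2k})$, where
$$\rho=\big((2p-1)^{\lfloor N/2\rfloor}\,p^{\,N\bmod 2}\big)^{1/n}.$$
This applies both to the observations and to the integrity of the seller (Theorem 3).

We then draw consequences for trust computation. A chain whose advisors share one strategy has threshold $1/N$ at every length, so assuming a shared strategy is unsafe.

## 2. RELATED WORK

The analysis in [11] has been extended to collusion [12], dynamic attacks [13] and subjective ratings [14]. These works concern advisors who report directly to the buyer. Muller and Schweitzer [6] compute trust opinions from recommendations when the lying strategy is given. Jackson et al. [4] study learning from relayed messages that mutate at random. Channels that must be truthful with a prescribed probability also appear in data privacy [7]. We know of no earlier determination of the worst-case leakage of a cascade of such channels.

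Erasure means that a product of stochastic matrices has rank one, which is also known as finite-time consensus. Hendrickx et al. [3] study this for matrices with positive diagonals. Hypercube averaging [9] and its generalisation [10] randomise one digit per step. In our model, this attains the product bound when the numbers $1/p_i$ are integers with product $N$.

For general $N$, Takezawa et al. [10] use at most $2\log_qN+2$ steps of degree less than $q$, with no prescribed lower bound on the diagonal. Our constructions handle real $1/p_i$ and general $N$. Rounding $1/p$ down to an integer would lose a constant factor in the length.

For $p>1/2$ we use two existing ideas. The determinant estimate is a special case of Ostrowski's bounds for diagonally dominant matrices [8]. The device of inserting rotations to equalise contraction rates comes from Bochi and Morris [1, Example 1.1]. We prove the versions we need.

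## 3. PRELIMINARIES

**Definition 1.** (Information leakage) The leakage of $X$ under $Y$ is the mutual information $I(X;Y)$, measured in nats.

We use the data processing inequality and the following standard bounds on the Kullback–Leibler divergence [2]:
$$\tfrac12\|\alpha-\beta\|_1^2\le D_{KL}(\alpha\|\beta)\le\sum\nolimits_y\frac{(\alpha(y)-\beta(y))^2}{\beta(y)}.\tag{1}$$

Vectors are rows unless stated otherwise. We write $e_x$ for a unit vector, $1_S$ for the indicator of a set $S$, and $\mathbf 1$ and $J$ for the all-ones vector and matrix. The *mass* of a non-negative vector $w$ is $\|w\|_1$.

A stochastic $N\times N$ matrix $W$ acts by $v\mapsto vW$ on the $n$-dimensional space $V=\{v:\sum_xv(x)=0\}$. We denote this map by $W|_V$ and its Euclidean operator norm by $\|W|_V\|$. Note that
$$\det W|_V=\det W,\qquad \operatorname{tr}W|_V=\operatorname{tr}W-1.$$
Also, $W|_V=0$ iff all rows of $W$ are equal.

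## 4. THE WORST CASE: MINIMISING LEAKAGE ALONG A CHAIN

### 4.1 Recommendation Model

As in [11], the integrity $T$ of the seller is uniform on $[0,1]$. The first advisor observes the number $O$ of successes in $n\ge1$ interactions. Given $T=t$, the law of $O$ is the binomial distribution $\beta_t$. Its unconditional law is the uniform distribution $u$ on $N=n+1$ symbols.

Advisor $i$ is honest with probability $p_i\in(0,1)$, and then forwards the symbol it received. Otherwise it applies its *strategy*, a stochastic matrix $A_i$. As in the extended model of [11], a strategy may tell the truth. The channel of advisor $i$ is therefore
$$W_i=p_i\,\mathrm{Id}+(1-p_i)A_i,$$
which is an arbitrary stochastic matrix with diagonal entries at least $p_i$.

Strategies are fixed in advance, and all random choices are independent. The buyer receives the output $R$ of the channel $W=W_1\cdots W_k$.

**Definition 2.** (Erasure) A chain *can erase* if some choice of strategies makes all rows of $W$ equal.

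Both kinds of leakage are controlled by $W|_V$.

**Lemma 1.** There is $\kappa_n>0$ such that, for every channel $W$,
$$\kappa_n\|W|_V\|^2\le I(T;R)\le I(O;R).$$
If every value of $R$ has probability at least $\eta>0$, then $I(O;R)\le\|W|_V\|^2/\eta$.

**Proof** By (1), $I(T;R)\ge\frac12\int_0^1\|(\beta_t-u)W\|_2^2\,dt$. The Bernstein polynomials are linearly independent, so the vectors $\beta_t$ span $\mathbb R^N$ and the vectors $\beta_t-u$ span $V$. The square root of the integral is thus a norm of $W|_V$, and equivalence of norms gives $\kappa_n$.

The second inequality is data processing. For the last claim, apply (1) to $I(O;R)=\frac1N\sum_xD_{KL}(e_xW\|uW)$ and use $\|e_x-u\|_2\le1$. □

In particular, erasure is equivalent to zero leakage of $O$, and also to zero leakage of $T$, as in [11, Theorem 5].

**Proposition 1.** If a chain can erase, then $p_1\cdots p_k\le1/N$.

**Proof** A stochastic matrix with equal rows has trace $1$, and every diagonal entry of $W$ is at least $p_1\cdots p_k$. □

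For example, take five ratings and two advisors with $p=1/\sqrt5\approx0.447$. The first lies by adding $\pm1$ modulo $5$ and the second by adding $\pm2$, with uniform signs. The total shift is zero with probability $p^2=1/5$. Every other shift has probability $p(1-p)/2+(1-p)^2/4=1/5$.

This pair attains the bound, while one advisor would need $p\le0.2$. The example relies on the symmetry of the pentagon, familiar from Lovász [5]. The general case needs a different approach.

### 4.2 Advisors Erasing a Recommendation

It helps to rescale. Put $d_i=1/p_i$, $D_i=d_1\cdots d_i$ and $D_0=1$.

**Definition 3.** (Step) A *$d$-step* is a square matrix $B$ with all row sums equal to $d$ and with $B\ge\mathrm{Id}$ entrywise.

For a $d$-step $B$, the channel $B/d$ is available to any advisor of honesty at most $1/d$. We build erasing chains recursively on alphabets of any size. A one-symbol alphabet is trivially erased. The following device enlarges an alphabet.

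**Definition 4.** (Twin) Given steps $B_1,\dots,B_{k-1}$ and a symbol $x$, a *twin* of $x$ is a new symbol $z$ with rows
$$e_zB_i=e_xB_i-e_x+e_z.$$
The old rows are extended by zeros. The set consisting of $x$ and its twins is denoted by $[x]$.

**Lemma 2.** Adding twins preserves the property of being a $d_i$-step, and it preserves the old rows of $B_1\cdots B_{k-1}$. If the rows of $B_k$ agree on $[x]$, then so do the rows of $B_1\cdots B_k$.

**Proof** The first statement is immediate. For the second, $(e_z-e_x)B_i=e_z-e_x$ for $i<k$, and $(e_z-e_x)B_k=0$. □

One advisor can merge several erased alphabets and spend its spare mass on twins.

**Lemma 3.** Let $X_1,\dots,X_q$ be disjoint alphabets, where $2\le q\le d_k$. Suppose each $X_g$ carries $d_i$-steps, $i<k$, whose product has all rows equal to $\mu_g$.

Add a set $Z$ of at most $(d_k-q)D_{k-1}$ twins. Assume that only symbols with $\mu_g(x)=1$ receive twins, and that always $|[x]|\le d_k$. Then, for any symbol $h$, some $d_k$-step makes all rows of the full product equal to
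$$\nu=\sum\nolimits_g\mu_g+1_Z+\big((d_k-q)D_{k-1}-|Z|\big)e_h.$$

**Proof** Run the first $k-1$ steps blockwise, extended to the twins. Let $Z_g$ be the set of twins of symbols in $X_g$. The vector $w_g=\nu-\mu_g-1_{Z_g}$ is non-negative and non-zero. For $x\in X_g$, give every member of $[x]$ the row
$$1_{[x]}+(d_k-|[x]|)\,w_g/\|w_g\|_1.$$
This defines a $d_k$-step $B_k$ with $\mu_gB_k=\mu_g+1_{Z_g}+\alpha w_g$ for some scalar $\alpha$. Both $\mu_gB_k$ and $\nu$ have mass $D_k$, so $\alpha=1$. Lemma 2 handles the rows of the twins. □

Lemma 3 wastes the mass placed on $h$, and attaining Proposition 1 leaves no room for waste. We therefore use three copies of a shorter chain. Each copy deposits its surplus in the next, where it counts towards the final distribution.

**Lemma 4.** Let all $d_i\ge3$, and let $N$ be an integer with $3\lfloor D_{k-1}\rfloor\le N\le D_k$. On $N$ symbols there are $d_i$-steps $B_i$, $i<k$, and an $(N/D_{k-1})$-step $B_k$ such that $B_1\cdots B_k=J$.

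**Proof** For $k=1$ take $B_1=J$. For $k\ge2$ put
$$b=\lfloor D_{k-1}\rfloor\ge3,\qquad\varepsilon=D_{k-1}-b\in[0,1),\qquad c=\frac N{b+\varepsilon}>2.$$

*Three copies.* Since $3\lfloor D_{k-2}\rfloor\le b\le D_{k-1}$, induction gives $k-1$ steps on $b$ symbols with product $J$. Run them on disjoint copies $C_g$, $g\in\mathbb Z_3$, and choose a *hub* $h_g\in C_g$.

In step $k-1$, add $(\varepsilon/D_{k-2})e_{h_{g+1}}$ to every row indexed by $C_g$. This makes it a $d_{k-1}$-step. The rows of $B_1\cdots B_{k-1}$ indexed by $C_g$ become
$$\mu_g=1_{C_g}+\varepsilon e_{h_{g+1}}.$$

*Filling the alphabet.* Write $N=s_0+s_1+s_2$ with $s_g\in\{\lfloor N/3\rfloor,\lceil N/3\rceil\}$, so that $s_g\ge b$. Let $f=\lfloor c\rfloor$. From $N<(f+1)(b+1)$ we get $N\le fb+f+b$. Moreover,
$$3\big(1+(b-1)f\big)-(fb+f+b)=(b-2)(2f-1)+1>0.$$
Hence $s_g\le1+(b-1)f$. We can therefore enlarge $C_g$ to a set $X_g$ of size $s_g$ by adding twins of non-hub symbols, keeping $|[x]|\le f\le c$.

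*The hub rows of $B_k$.* Put $a_g=1_{X_g}-\varepsilon e_{h_g}\ge0$ and $\theta_g=(c-1)/(s_g-\varepsilon)$. With $s=\lfloor N/3\rfloor\ge b$, we have
$$(b+\varepsilon)(s+1-\varepsilon)=b(s+1)+\varepsilon(s+1-b-\varepsilon)\ge3(s+1)>N.$$
Thus $c-1<s-\varepsilon$, and so $0<\theta_g<1$. Define
$$e_{h_g}B_k=e_{h_g}+\theta_{g+1}a_{g+1}.$$
This row has mass $c$.

*The other rows of $B_k$.* The vector
$$w_g=(1-\theta_{g+1})a_{g+1}+\big(1_{X_{g+2}}-\varepsilon\theta_{g+2}a_{g+2}\big)$$
is non-negative and non-zero. For $x\in C_g\setminus\{h_g\}$, give every member of $[x]$ the row
$$1_{[x]}+(c-|[x]|)\,w_g/\|w_g\|_1.$$
Then $B_k$ is a $c$-step. For some scalar $\alpha$,
$$\begin{aligned}\mu_gB_k&=1_{X_g}+\theta_{g+1}a_{g+1}+\varepsilon e_{h_{g+1}}+\varepsilon\theta_{g+2}a_{g+2}+\alpha w_g\\&=\mathbf 1+(\alpha-1)w_g.\end{aligned}$$
The left side has mass $(b+\varepsilon)c=N$, so $\alpha=1$. By Lemma 2, the rows of the full product indexed by twins also equal $\mathbf 1$. □

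**Theorem 1.** If all $p_i\le1/3$, the chain can erase iff $p_1\cdots p_k\le1/N$.

**Proof** Necessity is Proposition 1. For sufficiency, assume $2\le N\le D_k$ and induct on $k$. For $k=1$ take $W_1=J/N$.

Let $k\ge2$ and $b=\lfloor D_{k-1}\rfloor$. If $N\ge3b$, apply Lemma 4. Its last step is available to advisor $k$ because $N/D_{k-1}\le d_k$.

If $N<3b$, split the alphabet into two or three non-empty blocks of size at most $b$. Erase each block by induction, and merge the blocks by Lemma 3 with no twins. □

In this range, independent advisors have the same threshold as the central attacker of Section 1, and their order in the chain is irrelevant.

An advisor with $p>1/3$ has too little mass to merge three full copies. Two copies still work, and the waste grows more slowly than the alphabet. For a common honesty $p$, let $K(N,p)$ be the length of the shortest chain that can erase, and put
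$$k_0=\lceil\log_{1/p}N\rceil.$$
Proposition 1 gives $K\ge k_0$, and Theorem 1 gives $K=k_0$ for $p\le1/3$.

**Theorem 2.** Let $1/3<p\le1/2$. A chain of $k$ advisors of honesty $p$ can erase whenever
$$N\le\max\{2^k,\ p^{-k}-2^k+1\}.$$
For all $N$ we have $K(N,p)\le k_0+1$, and $K(N,1/2)=k_0$. For $p<1/2$, at most $4M^\gamma$ values $N\le M$ have $K(N,p)\ne k_0$, where $\gamma=\log_{1/p}2<1$.

**Proof** Let $d=1/p\in[2,3)$ and define
$$r_k=\lfloor(d-2)d^k\rfloor,\qquad N_1=2,\qquad N_{k+1}=2N_k+r_k,\qquad\ell_k=N_k-2^{k-1}.$$
Thus $\ell_1=1$ and $\ell_{k+1}=2\ell_k+r_k$.

First, $r_k\le2\ell_k$ for all $k$. Indeed $r_1\le2$. Also $r_{k+1}<3(r_k+1)$, so by induction
$$r_{k+1}\le3r_k+2\le2r_k+4\ell_k=2\ell_{k+1}.$$

Next we prove two claims together by induction.

(i) Every alphabet of size at most $N_k$ can be erased by $k$ $d$-steps.

(ii) For size $N_k$, the common row of the product can be chosen to have at least $\ell_k$ entries equal to $1$.

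For $k=1$, take both rows to be $(1,d-1)$. Assume the claims for $k$. Sizes from $2$ to $2N_k$ follow from Lemma 3 with two blocks and no twins.

For size $2N_k+r$ with $0\le r\le r_k$, take two copies of the chain in (ii). In each copy, mark $\ell_k$ symbols whose entry is $1$. Give one twin each to $r$ of the $2\ell_k$ marked symbols. Apply Lemma 3 with $h$ an unmarked original symbol, which exists because $\ell_k<N_k$. The new common row equals $1$ on the $2\ell_k+r$ marked symbols and twins. This proves both claims for $k+1$.

Clearly $N_k\ge2^k$. Further, $d-N_1<1$ and $d^{k+1}-N_{k+1}<2(d^k-N_k)+1$. It follows that $N_k>d^k-2^k+1$. These two lower bounds prove the first assertion and the case $p=1/2$. Adding them gives $N_{k+1}\ge2N_k>d^k$, so $K\le k_0+1$.

Finally, an exceptional $N\le M$ lies in $(d^k-2^k+1,\,d^k]$ for some $k<1+\log_dM$. Each such interval contains at most $2^k$ integers, and these numbers sum to at most $4M^\gamma$. □

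At honesty $1/2$, the product criterion meets a parity obstruction.

**Proposition 2.** If $N$ is odd, $p_k=1/2$ and $p_1\cdots p_k=1/N$, the chain cannot erase.

**Proof** Suppose it erases, and put $B_i=d_iW_i$. The common row of $B_1\cdots B_k$ is at least $\mathbf 1$ and has mass $N$. Hence $Q(\mathrm{Id}+A)=J$, where $Q=B_1\cdots B_{k-1}$ and $A=A_k$.

The rows $q_x$ of $Q$ satisfy $q_xA=\mathbf 1-q_x$ and $q_x(x)\ge1$. So $(q_xA)(x)=0$, which means that $q_x(y)=0$ whenever $A(y,x)>0$.

Given $y$, choose such an $x$ and put $v=q_y-q_x$. Then $v(y)>0$ and $vA=-v$. Taking entrywise absolute values gives $|v|A\ge|v|$, and equality holds because the masses agree. Thus every state $y$ is recurrent for $A$, and the alphabet splits into closed irreducible classes.

On the class $C$ of $y$, the stationary vector $|v|$ is positive. Since $|v|A=|vA|$, no cancellation occurs in $vA$. Hence every transition in $C$ reverses the sign of $v$. Let $\sigma$ be the column vector equal to $\operatorname{sign}v$ on $C$ and zero elsewhere. Then $A\sigma=-\sigma$, so $J\sigma=0$ and $|C|$ is even. This holds for every class, contradicting that $N$ is odd. □

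For instance, honesties $(2/5,1/2)$ cannot erase five ratings, although honesties $(1/\sqrt5,1/\sqrt5)$ can and the two products are equal.

### 4.3 Advisors Who Are Mostly Honest

For $p>1/2$ some information always survives. To measure it, we find the channel that contracts volume most.

**Definition 5.** (Pairing strategy) Form $\lfloor N/2\rfloor$ disjoint pairs of symbols and swap the symbols in each pair. If one symbol is left over, send it to a fixed paired symbol. Denote this strategy by $A_*$, and let $W_*=p\,\mathrm{Id}+(1-p)A_*$.

**Lemma 5.** Let $p>1/2$. Every channel with diagonal at least $p$ has determinant at least
$$\delta=(2p-1)^{\lfloor N/2\rfloor}p^{\,N\bmod2}.$$
The channel $W_*$ attains this value and is diagonalisable with positive eigenvalues.

**Proof** The determinant is affine in each row of the strategy, so some deterministic strategy minimises it. For a deterministic strategy, each symbol outside the cycles contributes a factor $p$. Each cycle of length $l$ contributes $p^l-(p-1)^l$.

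For odd $l$, this factor is at least $p^l$. For even $l$, it is at least $(p^2-(1-p)^2)^{l/2}=(2p-1)^{l/2}$. If $2a$ symbols lie on even cycles, the determinant is therefore at least $(2p-1)^ap^{N-2a}$. This is at least $\delta$ because $p^2\ge2p-1$.

The pairing strategy gives equality. Since $A_*^3=A_*$, the matrix $W_*$ is diagonalisable with eigenvalues in $\{1,p,2p-1\}$. □

Repeating $W_*$ is a poor attack, because it never hides which pair the rating belongs to. However, a bounded number of other advisors can redirect its contraction.

**Lemma 6.** Let $0<p<1$, and let $G$ be a linear map of $V$ with $\det G>0$. For some $m$, there is a product $U$ of $m$ channels with diagonal at least $p$ such that $U|_V=p^mG$.

**Proof** For a linear map $H$ of $V$, let $U_H$ be the matrix with rows $u+p\,(e_x-u)H$. Its row sums are $1$, and $U_H|_V=pH$.

When $H$ is the identity, all entries of $U_H$ are positive and its diagonal entries exceed $p$. The same holds for all $H$ in a neighbourhood of the identity. The group of maps with positive determinant is connected, so $G$ is a finite product of elements of this neighbourhood. □

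Let $L_k^T$ and $L_k^O$ be the minimal leakages of $T$ and $O$ over all strategies of $k$ advisors of honesty $p$.

**Theorem 3.** Let $1/2<p<1$ and $\rho=\delta^{1/n}$. There are $C_1,C_2>0$, depending only on $n$ and $p$, such that for all $k\ge1$,
$$C_1\rho^{2k}\le L_k^T\le L_k^O\le C_2\rho^{2k}.$$

**Proof** By Lemma 5, every chain has $\|W|_V\|\ge(\det W)^{1/n}\ge\rho^k$. Lemma 1 gives the first two inequalities.

For the last, let $v_1,\dots,v_n$ be an eigenbasis of $W_*|_V$. Define $G$ by $v_j\mapsto v_{j+1}$ for $j<n$ and $v_n\mapsto(-1)^{n-1}v_1$. Then $\det G=1$. Take $U$ and $m$ from Lemma 6.

Under $(W_*^lU)^n$, each basis vector visits every eigendirection once and is multiplied by the $l$-th power of its eigenvalue there. Hence
$$(W_*^lU)^n|_V=\pm p^{mn}\delta^l\,\mathrm{Id}.$$
This product uses $n(l+m)$ advisors, and $m$ does not depend on $l$.

For $k>nm$, take the largest $l$ with $n(l+m)\le k-1$. Pad the chain with identity channels, and end with $p\,\mathrm{Id}+(1-p)J/N$. Then every value of $R$ has probability at least $(1-p)/N$, and
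$$\|W|_V\|\le\delta^l\le\rho^{\,k-n(m+1)}.$$
Lemma 1 gives the upper bound. The finitely many smaller $k$ are absorbed into $C_2$. □

## 5. ROBUSTNESS ANALYSIS

In [11], advisors who report directly to the buyer are all assigned the same strategy. We now examine what happens if that convention is carried over to chains.

### 5.1 Under a Shared Strategy

**Proposition 3.** Fix $n$ and $p>1/N$, and let $\tau=(Np-1)/n$. If all $k$ advisors have honesty $p$ and use the same strategy, the minimal leakage of $T$, and that of $O$, is $\Theta(\tau^{2k})$. It is positive for every $k$.

**Proof** The shared channel $W_1$ has $\operatorname{tr}W_1|_V\ge Np-1$. So $W_1|_V$ has an eigenvalue of modulus at least $\tau$, and $\|W_1^k|_V\|\ge\tau^k$.

The level strategy of [11], which chooses a uniformly random lie, has $W_1|_V=\tau\,\mathrm{Id}$ and uniform output. Lemma 1 gives both bounds. □

For $p\le1/2$, the shared strategy misses erasure altogether. The table shows the shortest erasing chain for $n=99$. Every entry follows from the results above.

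| Honesty $p$ | 0.1 | 0.3 | 0.4 | 0.5 | above 0.5 |
|---|---|---|---|---|---|
| Worst case | 2 | 4 | 6 | 7 | none |
| Shared strategy | none | none | none | none | none |

For $p>1/2$, the shared strategy gives the wrong exponent whenever $n\ge2$. Indeed, $\tau$ is the arithmetic mean of the eigenvalues of $W_*|_V$, and $\rho$ is their geometric mean. These eigenvalues are not all equal for $n\ge2$, so $\rho<\tau$. With $n=9$ and $p=0.6$, the leakage decays by a factor $\rho^2\approx0.167$ per advisor, against $\tau^2\approx0.309$.

This affects the induced trust computation of [11]. Suppose $p>1/N$, and the buyer models every link by the same single-advisor worst case. By Proposition 3, some resulting opinion $f_T(\cdot\mid R=r)$ is not uniform.

If the chain actually erases, the true posterior is uniform and every $r$ has positive probability. The buyer's expected cross entropy then strictly exceeds that of the prior. Such a buyer would do better to ignore the recommendation.

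### 5.2 Under Two Weak Links

Call an advisor *weak* if its honesty is at most $1/2$. The threshold of [11] survives one weak advisor, but it need not survive two.

**Theorem 4.** A chain with at most one weak advisor can erase iff some $p_i\le1/N$.

In contrast, for every $n$ and $0<\bar p<1$ there is an $m$ with the following property. Any chain in which two weak advisors are separated by at least $m$ advisors of honesty at most $\bar p$ can erase.

**Proof** By Lemma 5, the channels of advisors who are not weak are invertible. In the first case, erasure thus requires a weak advisor whose channel has rank one. That channel has trace $1$, so $p_i\le1/N$. Conversely, such an advisor can use $J/N$.

In the second case, let both weak advisors use $P=(\mathrm{Id}+A_*)/2$. The kernel of $P|_V$ contains $e_x-e_y$ for each swapped pair. Its dimension is therefore at least $\lfloor N/2\rfloor\ge n/2$, and so at least the dimension of the image.

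Hence some invertible $G$ maps the image into the kernel. Changing its sign on one vector of a basis that extends a basis of the image, if necessary, gives $\det G>0$. With $U$ and $m$ from Lemma 6 for $\bar p$, we have $(PUP)|_V=0$. All remaining advisors use the identity channel. □

Thus, however large $n$ is, two half-honest advisors can erase a recommendation with the help of sufficiently many intermediaries who are each 99% honest.

## 6. CONCLUSION AND FUTURE WORK

We extended the worst-case analysis of unfair ratings from one advisor to a chain. For a common honesty $p$, the value $1/2$ separates two behaviours. At or below it, about $\log_{1/p}(n+1)$ independent advisors erase a recommendation. Above it, the minimal leakage stays positive and decays at the rate given by Theorem 3.

Two questions remain open. For $1/3<p<1/2$, we have not decided between $k_0$ and $k_0+1$ on the sparse exceptional set of Theorem 2. For unequal honesties, the product criterion holds up to $1/3$ and fails at $1/2$, and we do not know the best cutoff between these values.
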